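# Ada-Slice: The Tradeoff between Time and Regret in Gaussian Process Optimization with Product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of Gaussian process optimization is controlled by the effective dimension of the kernel. Work on sketching and adaptive discretization has sought algorithms on continuous domains whose running time is controlled by it too. We show that running time obeys a different law. Consider a product kernel on $[0,1]^p$, such as the Gaussian kernel with one lengthscale per coordinate, and let $V_h$ bound the kernel diameter of the cells at depth $h$ of the usual partition tree. In time $2^{O(h)}\mathrm{poly}(T,p)$, adaptive discretization adds $O(TV_h)$ to the statistical regret. We introduce Ada-Slice, which adds only $O(TV_h^2/\sqrt h)$, uses no optimization oracle, and has constants independent of $p$. Under the gap exponential time hypothesis we prove a lower bound for all algorithms. For Gaussian kernels with polynomially growing lengthscales, the two bounds agree up to constant factors. For example, with lengthscales $\ell_j=j^2$, regret $O(T^{0.72})$ is achievable in every dimension. Yet in high dimension the best regret in polynomial time is $\Theta(T/\log^{7/2}T)$, and regret $T^{3/4}$ takes time $\exp(\Theta(T^{1/14}))$.

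## 1 INTRODUCTION

Gaussian process optimization maximizes an unknown function in a reproducing kernel Hilbert space from $T$ noisy evaluations (Srinivas et al., 2010). Its statistical difficulty is well understood. In fixed dimension, the minimax regret is $\sqrt{Td_{\rm eff}}$ up to logarithmic factors, where $d_{\rm eff}$ is the effective dimension (Valko et al., 2013; Li and Scarlett, 2022; Ma and Scarlett, 2026). Sketching makes the cost of the posterior depend on $d_{\rm eff}$ as well (Calandriello et al., 2019). On a continuous domain one must also pay for choosing the next point, which is a non-convex problem.

Additive kernels make this problem separable (Mutný and Krause, 2018). For general kernels, the main approach is to discretize the domain adaptively along a partition tree (Shekhar and Javidi, 2018; Salgia et al., 2021). Our starting point is Ada-BKB (Rando et al., 2022), which combines such a tree with sketching. Its aim is regret $\widetilde O(\sqrt T d_{\rm eff})$ at a cost polynomial in $T$, $d_{\rm eff}$ and the dimension $p$. If the tree is stopped at depth $h$, its analysis gives a cost exponential in $h$ and an additional regret $O(TV_h)$, where $V_h$ bounds the variation of the function on a cell. How much of this additional regret must every algorithm with the same running time pay?

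We answer this question for product kernels. We give an algorithm whose additional regret is $O(TV_h^2/\sqrt h)$, and a conditional lower bound of the same form. For the Gaussian kernel they determine the optimal regret up to constant factors, over a range of running times from polynomial to stretched exponential. They also show that a small effective dimension does not make the problem tractable.

Hardness is known for maximizing particular acquisition functions (Dani et al., 2008; Wycoff, 2026) and for bandits over specially constructed function classes (Brukhim et al., 2025). We are not aware of matching bounds on time and regret for a standard kernel. Technically, the closest work concerns approximation schemes for explicitly given polynomials of fixed degree on a discrete cube (Frieze and Kannan, 1999; Jain et al., 2019). The factor $1/\sqrt h$, and the use of sparse Max-Cut to show that it is tight, come from that literature. Here the function is unknown and has interactions of every order, the coordinates are continuous and unequal, and exploration must stay nearly optimal.

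Section 2 gives the setting and Section 3 the algorithm. Section 4 states the main results, Section 5 applies them to specific kernels, and Section 6 concludes. Proofs are in the appendices.

## 2 PROBLEM SETUP

Let $X=[0,1]^p$ and
$$k(x,x')=\prod_{j=1}^p k_j(x_j,x_j'),$$
where each $k_j$ is a positive semidefinite kernel on $[0,1]$ with $k_j(u,u)=1$. Write $\phi_j(u)=k_j(u,\cdot)$ and $\phi(x)=\bigotimes_j\phi_j(x_j)$. The reproducing kernel Hilbert space of $k$ is the tensor product $\mathcal H=\bigotimes_j\mathcal H_j$.

The reward function $f\in\mathcal H$ satisfies $\|f\|\le1$. At round $t$ the algorithm selects $x_t$ and observes $y_t=f(x_t)+\xi_t$. The noise $\xi_t$ is $1$-sub-Gaussian conditionally on the past and on the random bits of the algorithm. For a known budget $T\ge3$, the regret is
$$R_T=\sum_{t=1}^T\Big(\max_X f-f(x_t)\Big).$$

Let $d_j(u,u')=\|\phi_j(u)-\phi_j(u')\|$. For a finitely supported distribution $\pi_j$ on $[0,1]$, let $\Sigma_j(\pi_j)=\mathbb E_{\pi_j}[\phi_j\phi_j^\top]$. This operator has trace one.

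**Assumption 1.** There are known $\alpha\in(0,1]$ and $w_1,\dots,w_p>0$ such that $d_j(u,u')\le w_j|u-u'|^\alpha$.

**Assumption 2.** There are known $\theta\in(0,1)$ and $Z$ such that $\prod_jZ_j\le Z$, where $Z_j=\sup_{\pi_j}\operatorname{tr}\big(\Sigma_j(\pi_j)^\theta\big)\ge1$.

Assumption 2 is a capacity condition of the kind used in kernel regression (Caponnetto and De Vito, 2007). Let $K_T$ be the Gram matrix of any $T$ points. By Proposition 2, the effective dimension $d_{\rm eff}=\operatorname{tr}\big(K_T(K_T+I)^{-1}\big)$ is $O(D_T\log T)$, where
$$D_T=ZT^\theta .$$

Our main example is the Gaussian kernel, $k_j(u,u')=\exp(-(u-u')^2/(2\ell_j^2))$ with lengthscales $\ell_j\ge1$. For every $\theta$ it satisfies both assumptions with
$$\alpha=1,\qquad w_j=1/\ell_j,\qquad Z=\exp\Big(c_\theta\sum_j\ell_j^{-2\theta}\Big),\qquad c_\theta=\sum_{m\ge1}(m!)^{-\theta},\tag{1}$$
as shown in Appendix B.6. Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha$ and may change from line to line.

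## 3 ALGORITHM

Ada-Slice starts from the cells of a partition tree. It then refines them along directions chosen from the data, and works with distributions on each cell in place of points.

**Partition trees.** The root is $X$. If side $j$ of a cell has been halved $i$ times, its *width* is $r_j=w_j2^{-\alpha i}$. A cell is split in two by halving the side of largest width, with ties broken by index. All $2^h$ cells at depth $h$ have the same widths, and we set
$$V_h^2=\sum_jr_j^2 .$$
Since $1-\prod_jk_j\le\sum_j(1-k_j)$, two points of such a cell satisfy $\|\phi(x)-\phi(x')\|\le V_h$. So $f$ varies by at most $V_h$ on the cell.

Each split lowers $\sum_j r_j^2$ by $(1-4^{-\alpha})\max_jr_j^2$, the largest decrease available. Hence no other choice of $h$ halvings gives a smaller $V_h$. Summing the decreases between depths $h$ and $2h$ also shows that the widths at depth $2h$ satisfy
$$\sum_jr_j^2\le V_h^2,\qquad \max_jr_j^2\le CV_h^2/h.\tag{2}$$
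In the rest of this section we fix $h\ge1$ with $V_h\le1$.

**Nodes.** Let $\Gamma=\{0,1/q,\dots,1\}$ with $q=4^h\lceil T^{1/\alpha}\rceil$. Because $V_0\le2^{\alpha h}$, restricting the queries to $\Gamma^p$ adds at most $TV_0q^{-\alpha}\le1$ to the regret. The grid $\Gamma^p$ is never enumerated. In the algorithm and its analysis, we replace $\mathcal H_j$ by the span of $\phi_j(\Gamma)$ and $f$ by its orthogonal projection, which has the same values on the grid.

A product distribution $\pi$ on $\Gamma^p$ is identified with its list of marginals, a vector in $\mathbb R^{p|\Gamma|}$. The words *affine* and *polytope* always refer to this vector. We write
$$g(\pi)=\mathbb E_\pi g,\qquad \|g\|_\pi^2=\mathbb E_\pi g^2 .$$
For a cell $B$, let $\Pi_B$ be the polytope of product distributions on $B\cap\Gamma^p$. A *node* is a nonempty polytope contained in $\Pi_B$ for a specified cell $B$ of depth $2h$.

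**Centroids.** Set $\kappa=(p|\Gamma|T)^{-1/\theta}$ and $S_j(\pi)=\Sigma_j(\pi_j)+\kappa I$. The function
$$\Phi(\pi)=\frac1\theta\sum_{j=1}^p\log\operatorname{tr}\big(S_j(\pi)^\theta\big)$$
is concave. The *centroid* $\pi_\Pi$ of a polytope $\Pi$ is any point of $\Pi$ at which $\Phi$ is within $\kappa^2/(16p)$ of its maximum over $\Pi$. A function that is small at the centroid is small on the whole polytope.

**Lemma 1 (Centroids).** Let $\Pi$ be a nonempty polytope of product distributions. For all $\pi\in\Pi$, $g\in\mathcal H$ and $\lambda\ge1/T$,
$$\|g\|_\pi^2\le23Z\lambda^{-\theta}\big(\|g\|_{\pi_\Pi}^2+\lambda\|g\|^2\big).$$

The proof follows the equivalence theorem of Kiefer and Wolfowitz (1960). Optimality of product designs for product models is classical (Schwabe, 1996). The lemma says that it survives linear constraints that couple the marginals.

**Slices.** On a cell, an additive approximation of $g$ has error of order $V_h^2$. The next lemma gains a factor $\sqrt n$ by cutting the cell into $2^{O(n)}$ pieces, whatever the dimension.

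**Lemma 2 (Slices).** There is a constant $C_1$, depending only on $\alpha$, with the following property. Let $B$ be a cell of depth $2h$, let $\|g\|\le1$, and let $1\le n\le h$ be an integer. Then $\Pi_B$ is the union of at most $16^n$ polytopes $Q$, called slices, each with an affine function $\Lambda_Q$ such that
$$|g(\pi)-\Lambda_Q(\pi)|\le C_1V_h^2/\sqrt n\qquad\text{for all }\pi\in Q .$$

The slices are built from the top $n$ eigenvectors of a matrix that bounds the second derivatives of $g$ on the whole cell. The idea of linearizing a function by fixing a few linear statistics appears in the weak regularity lemma (Frieze and Kannan, 1999) and in mean-field theory (Chatterjee and Dembo, 2016).

### 3.1 Ada-Slice

Let $\varepsilon_l=2^{-l}$. With the constant $C_2\ge1$ of Proposition 3, define
$$\operatorname{err}(N)=C_2\log T\,\Big(ZN^{-(1-\theta)^2/2}+\sqrt{Zh}\,N^{-(1-\theta)/2}\Big).$$
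Let $N_l$ be the least $N\ge1$ with $\operatorname{err}(N)\le\varepsilon_l$, and let $n_i=\lceil(C_1V_h^2/\varepsilon_i)^2\rceil$.

**Evaluation step.** The procedure Explore$(A,N)$ takes a set $A$ of nodes and starts with no data. After $t$ of its evaluations, with Gram matrix $K_t$, observations $Y_t$ and $\mathbf k_t(x)=(k(x_i,x))_{i\le t}$, let
$$\mu_t(x)=\mathbf k_t(x)^\top(K_t+I)^{-1}Y_t,\qquad\sigma_t^2(x)=1-\mathbf k_t(x)^\top(K_t+I)^{-1}\mathbf k_t(x).$$
For $t=1,\dots,N$, it chooses the centroid $\pi_t$ of a node of $A$ that maximizes $\mathbb E_{\pi_t}\sigma_{t-1}^2$, and queries $x_t\sim\pi_t$. It returns $\mu=\mu_N$. This is the maximum variance rule of Vakili et al. (2021) and Li and Scarlett (2022), applied to distributions.

**Expansion step.** Using the data of the last call, we fit to each node $\Pi$ the function
$$g_\Pi\in\arg\min\Big\{\|g-\mu\|_{\pi_\Pi}:\ g=\sum_t\beta_tk(x_t,\cdot),\ \ \beta^\top(K_N+I)\beta\le1\Big\}.\tag{3}$$
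It has norm at most one. In phase $i$ we apply Lemma 2 to $g_\Pi$, on the cell of $\Pi$, with $n=n_i$. Each slice $Q$ that meets $\Pi$ gives one child of $\Pi$, namely
$$\Big\{\pi\in\Pi\cap Q:\ \Lambda_Q(\pi)\ge\max_{\Pi\cap Q}\Lambda_Q-4\varepsilon_i\Big\}.$$

**Algorithm 1: Ada-Slice.** Execution stops as soon as $T$ evaluations have been made.

1. Set $L=\{\Pi_B: B\text{ is a cell of depth }2h\}$.
2. For phases $i=0,1,2,\dots$:
   - (a) Set $A=L$.
   - (b) For levels $l=0,\dots,i$: let $\mu=$ Explore$(A,N_l)$, and prune from $A$ every $\Pi$ with $\mu(\pi_\Pi)<\max_{\Pi'\in A}\mu(\pi_{\Pi'})-18\varepsilon_l$.
   - (c) If $n_i>h$, draw all remaining queries from the centroid of any node of $A$.
   - (d) Otherwise, replace $L$ by the set of children of the nodes of $A$.

## 4 MAIN RESULTS

Theorems 1 and 2 bound the regret and the cost of Ada-Slice. Theorem 3 bounds from below the regret of every algorithm with a comparable cost.

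### 4.1 Regret Analysis

**Theorem 1 (Regret Bound).** Under Assumptions 1 and 2, let $h\ge1$ satisfy $V_h\le1$. For every $f$ with $\|f\|\le1$, Ada-Slice has
$$\mathbb ER_T\le C\log^3T\,\Big(ZT^{1-(1-\theta)^2/2}+\sqrt{Zh\,T^{1+\theta}}\Big)+C\,T\,\frac{V_h^2}{\sqrt h}.$$

We call the first term statistical and the second computational. Since $1-(1-\theta)^2/2<1/2+\theta$, the statistical term is $\widetilde O(\sqrt TD_T)$ whenever $h\le D_T$. This is the guarantee that the analysis of Ada-BKB gives under Assumption 2. The computational term improves from $TV_h$ to $TV_h^2/\sqrt h$. It is $o(T)$ as $h$ grows, even if the dimension is so large that the cells hardly shrink.

### 4.2 Computational Cost Analysis

Running time is measured on a randomized Turing machine.

**Theorem 2 (Computational Cost).** Suppose that the values $k_j(u,u')$ can be computed in time polynomial in the number of input and output bits. Then Ada-Slice can be implemented, with the guarantee of Theorem 1, in time $(2^hTp/\theta)^C$.

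For the lower bound we use the randomized gap exponential time hypothesis, Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that, for some $\delta_0,\eta_0>0$, no randomized algorithm running in time $O(2^{\delta_0n})$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\eta_0$ of the clauses.

Let $b_j=d_j(0,1)$, order the coordinates so that $b_1\ge\dots\ge b_p$, and set
$$W_h=\sum_{j>h}b_j^2 .$$
An *explicit family* assigns to each large $h$ a problem $(T,p,k)$ with $T,p\le2^h$. We require that a single machine, given $h$, computes $T$, $p$, and any value $k_j(u,u')$ to $h^2$ bits, in time $O(4^h)$.

**Theorem 3 (Lower Bound).** Under Gap-ETH there are absolute constants $c_0>0$ and $C_0\in\mathbb N$ with the following property. Consider an explicit family in which each $k_j(u,u')$ is a nonnegative, non-increasing function of $|u-u'|$, and in which $W_h\le1$ and $W_{C_0h}\ge1/T$. Then every randomized algorithm that runs in time $2^h$ on the $h$-th problem satisfies, for infinitely many $h$,
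$$\sup_{\|f\|\le1}\mathbb ER_T\ge c_0\,T\,\frac{W_{C_0h}}{\sqrt h}.$$
This holds with observations in $\{-1,1\}$.

**Discussion on Tightness.** At depth $h$ at least $p-h$ sides are unsplit, so $W_h\le V_h^2$. Conversely, suppose $w_j=O(b_j)$ uniformly in $j$. This holds for Gaussian factors, and for Matérn factors of smoothness $\nu\ne1$, with any lengthscales $\ell_j\ge1$. Halving each of the first $h$ sides $\lceil\alpha^{-1}\log_2(hT)\rceil$ times shows that
$$V_{h'}^2=O(W_h+1/T)\qquad\text{for some }h'=O(h\log(hT)).$$
For these kernels, the computational term of Theorem 1 and the bound of Theorem 3 therefore differ only by a logarithmic factor in the depth. In the first two examples below, this factor disappears.

## 5 EXAMPLES

For an explicit family, we say that *the optimal regret in time $2^{\Theta(h)}$ is $\Theta(R)$* when two statements hold. First, Ada-Slice has regret $O(R)$ in time $2^{O(h)}$. Second, under Gap-ETH no algorithm running in time $2^{O(h)}$ has worst-case regret $o(R)$. Taking $T=2^h$ gives polynomial time.

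**Coordinates of decreasing relevance.** Growing lengthscales are the standard model in which Gaussian kernels give approximation rates independent of the dimension (Fasshauer et al., 2012).

**Corollary 1.** Consider the Gaussian kernel with $\ell_j=j^a$, for a rational $a>1/2$, and let $0<\gamma<\frac{(2a-1)^2}{4a^2(4a-1)}$. For every explicit family with $h\le T^\gamma$ and $p/h\to\infty$, the optimal regret in time $2^{\Theta(h)}$ is
$$\Theta\big(T\,h^{1/2-2a}\big).$$

Thus, for $0<\beta<\frac12(1-\frac1{2a})^2$, regret $O(T^{1-\beta})$ is achievable in every dimension. In dimension $p=T$, the time needed to achieve it is
$$\exp\big(\Theta(T^{2\beta/(4a-1)})\big).$$
For $a>1$ this range contains the target rate $\sqrt TD_T$ with $\theta$ close to $1/(2a)$. The case $a=2$ is the example in the abstract.

**Coordinates of equal relevance.** Hvarfner et al. (2024) recommend scaling all lengthscales like $\sqrt p$.

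**Corollary 2.** Consider the Gaussian kernel with $\ell_j=\sqrt p$. For every explicit family with $T=2^h$, $p/h\to\infty$ and $\log p\le h^{1/3}$, the optimal regret in polynomial time is $\Theta(T/\sqrt{\log T})$.

The table compares these rates with the term $TV_h$ left by a partition tree of polynomial size.

| Lengthscales | $TV_h$ | Optimal regret in polynomial time |
|---|---|---|
| $\ell_j=j^a$ | $T/(\log T)^{a-1/2}$ | $T/(\log T)^{2a-1/2}$ |
| $\ell_j=\sqrt p$ | $T$ | $T/\sqrt{\log T}$ |

**Fixed dimension.** For kernels of finite smoothness, computation is already an obstacle when $p$ is a large constant.

**Corollary 3.** Let every $k_j$ be the Matérn kernel with unit lengthscale and rational smoothness $\nu>1$. There are constants $c_\nu,C_\nu>0$ such that, for every fixed $p$ and integer $\gamma\ge1$:

1. $d_{\rm eff}=O(T^{2/5}\log T)$.
2. If $C_\nu\le\gamma\le p$, Ada-Slice has regret $O(T^{1-c_\nu\gamma/p})$ in time $O(T^\gamma)$.
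3. Under Gap-ETH, no algorithm running in time $O(T^\gamma)$ has worst-case regret $o(T^{1-C_\nu\gamma/p})$, even without noise.

For large fixed $p$, Gap-ETH thus excludes regret $\widetilde O(\sqrt Td_{\rm eff})$ in time $O(T^4)$. This kernel satisfies the assumptions of Rando et al. (2022) and of Salgia et al. (2021). Under Gap-ETH, the running times $\widetilde O(T^2d_{\rm eff}^2)$ and $O(T^4)$ reported there cannot hold together with the stated regret bounds for all admissible kernels. Theorem 2 of Rando et al. (2022), whose cost is exponential in the depth, is not affected.

## 6 CONCLUSION

For product kernels, a running time of $2^{O(h)}\mathrm{poly}(T,p)$ suffices to bring the computational part of the regret down to $TV_h^2/\sqrt h$. Under Gap-ETH this is optimal up to constant factors for the Gaussian kernels of Corollaries 1 and 2. The cost of optimization is then governed by the decay of the inverse lengthscales, and can be exponential in a power of $T$ even when the effective dimension is small.

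We do not claim that the statistical term of Theorem 1 is minimax optimal, so the tradeoff remains open beyond the range of Corollary 1. Kernels without product structure, such as isotropic Matérn kernels, are not covered. The exponent in Theorem 2 is large, and a practical version of the slicing step is a separate problem.

## A AUXILIARY RESULTS

Propositions 2 and 3 use Lemma 1, whose proof in Appendix B.1 is independent of this appendix.

**Local coordinates.** Fix a base point $o$. Let $\phi_j^0=\phi_j(o_j)$, let $E_j$ be its orthogonal complement in $\mathcal H_j$, and let $E=\bigoplus_jE_j$. Where $k_j(u,o_j)>0$, define
$$\psi_j(u)=\frac{\phi_j(u)}{k_j(u,o_j)}-\phi_j^0\in E_j,\qquad\text{so that}\qquad\|\psi_j(u)\|^2=k_j(u,o_j)^{-2}-1 .$$
Let $\psi(x)=(\psi_j(x_j))_j\in E$. For $g\in\mathcal H$ and $y\in E$, set $G(y)=\langle g,\bigotimes_j(\phi_j^0+y_j)\rangle$. Then
$$g(x)=k(x,o)\,G(\psi(x)).\tag{4}$$

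For $J\subseteq\{1,\dots,p\}$, let $\mathcal H_J$ be the tensor product with factor $E_j$ for $j\in J$ and factor $\mathbb R\phi_j^0$ otherwise. These subspaces form an orthogonal decomposition of $\mathcal H$, and we write $g=\sum_Jg_J$.

**Proposition 1 (Curvature).** If $\|g\|\le1$, there is a positive semidefinite operator $M$ on $E$ with $\operatorname{tr}M\le1$ such that, whenever $\|y\|,\|z\|\le\sqrt3$,
$$|G(y)-G(z)-\langle\nabla G(z),y-z\rangle|\le C\|y-z\|\,\|y-z\|_M ,$$
where $\|v\|_M^2=\langle v,Mv\rangle$.

*Proof.* For $v\in E$, define operators on $\mathcal H$ by
$$U_v=\sum_jI\otimes\dots\otimes\big(\phi_j^0v_j^\top\big)\otimes\dots\otimes I,\qquad D=\bigotimes_j\tfrac12\big(I+\phi_j^0\phi_j^{0\top}\big).$$
Define $M$ by the quadratic form
$$\|v\|_M^2=\langle U_vg,DU_vg\rangle.\tag{5}$$

The operator $D$ acts on $\mathcal H_J$ as multiplication by $2^{-|J|}$. If $v\in E_j$, then $U_v$ maps $\mathcal H_J$ into $\mathcal H_{J\setminus\{j\}}$ when $j\in J$, and annihilates $\mathcal H_J$ otherwise. Summing (5) over orthonormal bases of the spaces $E_j$ gives
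$$\operatorname{tr}M=\sum_J|J|\,2^{1-|J|}\|g_J\|^2\le1 .$$

Next, $\partial_vG(y)=\langle U_vg,\bigotimes_j(\phi_j^0+y_j)\rangle$. Insert $D^{1/2}D^{-1/2}$ and apply the Cauchy–Schwarz inequality. For real or complex $y$, this gives
$$|\partial_vG(y)|\le\|v\|_M\prod_j(1+2\|y_j\|^2)^{1/2}\le\|v\|_M\exp(\|y\|^2).$$
Let $\|y\|\le\sqrt3$ and $\|v'\|=1$. The polynomial $\zeta\mapsto\partial_vG(y+\zeta v')$ is bounded by $C\|v\|_M$ on the unit disc. Cauchy's estimate gives $|\partial_{v'}\partial_vG(y)|\le C\|v\|_M$. Taylor's formula on the segment from $z$ to $y$ completes the proof. ∎

**Proposition 2 (Information gain).** For any $N\le T$ points of $X$, $\log\det(I+K_N)\le CZN^\theta\log T$.

*Proof.* Lemma 1 holds for any finite $\Gamma$, so we may assume that the points lie in $\Gamma^p$. Let $\pi$ be the centroid of the polytope of all product distributions, and let $\Sigma=\bigotimes_j\Sigma_j(\pi_j)$. Apply Lemma 1 to the point mass at $x$, with $\lambda=1/N$ and $g=(\Sigma+I/N)^{-1}\phi(x)$. We obtain
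$$\langle\phi(x),(\Sigma+I/N)^{-1}\phi(x)\rangle\le23ZN^\theta .$$
By concavity of $\log\det$ at $I+N\Sigma$,
$$\log\det(I+K_N)=\log\det\Big(I+\sum_t\phi(x_t)\phi(x_t)^\top\Big)\le\log\det(I+N\Sigma)+23ZN^\theta .$$
Finally, $\log(1+u)\le u^\theta(1+\log N)$ for $0\le u\le N$, and $\operatorname{tr}(\Sigma^\theta)\le Z$. ∎

**Proposition 3 (Accuracy of one call).** The constant $C_2$ can be chosen so that the following holds. Consider a call Explore$(A,N)$ that fits in the remaining budget, with $|A|\le16\cdot2^{8h}T^2$. Let $\Pi^*\in A$ be determined before the call. With conditional probability at least $1-3/T$:

1. $|\mu(\pi_\Pi)-f(\pi_\Pi)|\le\operatorname{err}(N)$ for every $\Pi\in A$;
2. $|g_{\Pi^*}(\pi)-f(\pi)|\le\operatorname{err}(N)$ for every $\pi\in\Pi^*$.

*Proof.* A random variable $Y\in[0,1]$ satisfies $\mathbb E\exp(-Y)\le\exp(-\mathbb EY/2)$. Apply Markov's inequality to the corresponding supermartingale. With probability at least $1-1/T$,
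$$\sum_t\mathbb E_{\pi_t}\sigma_{t-1}^2\le2\sum_t\sigma_{t-1}^2(x_t)+2\log T\le4\log\det(I+K_N)+2\log T .$$
The last step uses $\sum_t\log(1+\sigma_{t-1}^2(x_t))=\log\det(I+K_N)$. Variances decrease with $t$, and $\pi_t$ is a maximizer. Hence Proposition 2 gives
$$\max_{\Pi\in A}\mathbb E_{\pi_\Pi}\sigma_N^2\le\bar\sigma^2:=CZN^{\theta-1}\log T .$$

The queries of the call do not depend on its observations, so we may condition on them. Write $\mu=\bar\mu+\zeta$, where $\bar\mu$ is the estimate computed from the noiseless values $\mathbf f=(f(x_t))_t$. With $H=I+\sum_t\phi(x_t)\phi(x_t)^\top$, we have $\sigma_N^2(x)=\langle\phi(x),H^{-1}\phi(x)\rangle$ and
$$f(x)-\bar\mu(x)=\langle f,H^{-1}\phi(x)\rangle,\qquad\zeta(x)=\sum_t\xi_t\langle\phi(x_t),H^{-1}\phi(x)\rangle .$$
So $|f-\bar\mu|\le\sigma_N$, and the vector of coefficients of $\zeta(x)$ has Euclidean norm at most $\sigma_N(x)$. In particular, each $\zeta(\pi_\Pi)$ is $\bar\sigma$-sub-Gaussian. With probability at least $1-1/T$, all $\Pi\in A$ therefore satisfy
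$$|\mu(\pi_\Pi)-f(\pi_\Pi)|\le\bar\sigma\big(1+\sqrt{2\log(2|A|T)}\big).$$
Since $\log(2|A|T)\le Ch\log T$, this proves the first claim.

Let $\pi^*=\pi_{\Pi^*}$. For each $x$, sub-Gaussianity gives $\mathbb E\exp\big(\zeta(x)^2/(4\sigma_N^2(x))\big)\le\sqrt2$. Jensen's inequality, with weights proportional to $\pi^*(x)\sigma_N^2(x)$, then gives $\mathbb E\exp\big(\|\zeta\|_{\pi^*}^2/(4\bar\sigma^2)\big)\le\sqrt2$. Hence $\|\zeta\|_{\pi^*}^2\le C\bar\sigma^2\log T$ with probability at least $1-1/T$.

The function $\bar\mu$ is feasible in (3), because $\mathbf f^\top(K_N+I)^{-1}\mathbf f\le\|f\|^2\le1$. So $\|g_{\Pi^*}-\mu\|_{\pi^*}\le\|\zeta\|_{\pi^*}$, and
$$\|g_{\Pi^*}-f\|_{\pi^*}^2\le(2\|\zeta\|_{\pi^*}+\bar\sigma)^2\le\lambda:=CZN^{\theta-1}\log^2T .$$
We have $\lambda\ge1/T$ and $\|g_{\Pi^*}-f\|\le2$. For every $\pi\in\Pi^*$, Lemma 1 yields
$$|g_{\Pi^*}(\pi)-f(\pi)|^2\le115Z\lambda^{1-\theta}\le CZ^2N^{-(1-\theta)^2}\log^2T .$$
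This proves the second claim. ∎

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Lemma 1

Write $S_j=S_j(\pi_\Pi)$ and $S_j'=S_j(\pi)$. The derivative of $\Phi$ at $\pi_\Pi$ in the direction $\pi-\pi_\Pi$ is $\sum_j(\varrho_j-1)$, where
$$\varrho_j=\frac{\operatorname{tr}(S_j^{\theta-1}S_j')}{\operatorname{tr}(S_j^\theta)} .$$
Along the segment from $\pi_\Pi$ to $\pi$, all eigenvalues are at least $\kappa$ and the traces inside the logarithms are at least one. Also, $S_j'-S_j$ has trace norm at most $2$. So the second derivative of $\Phi$ is at most $8p/\kappa^2$ in absolute value.

If the first derivative exceeded $1$, a step of size $\kappa^2/(8p)$ would increase $\Phi$ by more than $\kappa^2/(16p)$. This contradicts the definition of $\pi_\Pi$. Therefore
$$\prod_j\varrho_j\le\exp\Big(\sum_j(\varrho_j-1)\Big)\le e .$$
Moreover, $\operatorname{tr}(S_j^\theta)\le Z_j+|\Gamma|\kappa^\theta\le Z_j(1+1/p)$. For $S=\bigotimes_jS_j$ and $S'=\bigotimes_jS_j'$, we conclude that
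$$\operatorname{tr}(S^{\theta-1}S')=\prod_j\varrho_j\operatorname{tr}(S_j^\theta)\le e^2Z .$$

The operator norm of $S^{(\theta-1)/2}S'S^{(\theta-1)/2}$ is at most its trace, and $u^{1-\theta}\le\lambda^{-\theta}(u+\lambda)$ for $u\ge0$. Hence
$$\|g\|_\pi^2\le\langle g,S'g\rangle\le e^2Z\langle g,S^{1-\theta}g\rangle\le e^2Z\lambda^{-\theta}\langle g,(S+\lambda I)g\rangle .$$
Expanding the tensor product gives $\langle g,Sg\rangle\le\|g\|_{\pi_\Pi}^2+((1+\kappa)^p-1)\|g\|^2$. Since $(1+\kappa)^p-1\le2/T\le2\lambda$ and $3e^2<23$, the lemma follows. ∎

### B.2 Proof of Lemma 2

Write $V=V_h$, and use local coordinates at a corner $o$ of $B$. For $x\in B$ we have $k_j(x_j,o_j)\ge1-r_j^2/2\ge1/2$. It follows that
$$\|\psi_j(x_j)\|^2\le3r_j^2,\qquad s_j(x_j):=-\log k_j(x_j,o_j)\in[0,r_j^2].$$
Thus $\|\psi(x)\|\le\bar r:=\sqrt3V$ and $s(x):=\sum_js_j(x_j)\in[0,V^2]$. By (4), $g=e^{-s}G(\psi)$. Also $|G(\psi(x))|\le2$, because $k(x,o)\ge1-V^2/2\ge1/2$. Both $\bar\psi(\pi)=\mathbb E_\pi\psi$ and $s(\pi)$ are linear in the marginals of $\pi$.

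**Construction.** Let $M$ be given by Proposition 1, with eigenvalues $\rho_1\ge\rho_2\ge\dots$ and orthonormal eigenvectors $v_1,v_2,\dots$. Indices beyond $\dim E$ are ignored. For $i\le n$, define
$$\chi_i(\pi)=\frac n{\bar r}\sqrt{\rho_i}\,\langle\bar\psi(\pi),v_i\rangle .$$
By Cauchy–Schwarz, $\sum_i|\chi_i(\pi)|\le n$. Rounding each $\chi_i(\pi)$ toward zero therefore gives a vector $m\in\mathbb Z^n$ with $\|m\|_1\le n$. There are at most $2^n\binom{2n}n\le8^n$ such vectors.

Divide $[0,V^2]$ into $n$ equal intervals. A slice $Q$ is specified by a vector $m$ and one of these intervals, $[s_0,s_0+V^2/n]$. It consists of the $\pi\in\Pi_B$ for which $s(\pi)$ lies in the interval and each $\chi_i(\pi)$ lies in the closure of the set of numbers that round to $m_i$. We keep the nonempty slices. They cover $\Pi_B$, and there are at most $n8^n\le16^n$ of them. Set
$$z=\sum_{i:\,m_i\ne0}\frac{\bar r\,m_i}{n\sqrt{\rho_i}}\,v_i,\qquad\Lambda_Q(\pi)=e^{-s_0}\big(G(z)+\langle\nabla G(z),\bar\psi(\pi)-z\rangle\big).$$

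**Error.** Fix $\pi\in Q$. We rounded toward zero, so $\|z\|\le\|\bar\psi(\pi)\|\le\bar r$. Since $\rho_{n+1}\le1/n$,
$$\|\bar\psi(\pi)-z\|_M^2\le n(\bar r/n)^2+\rho_{n+1}\bar r^2\le6V^2/n .$$
Let $M_{jj}$ be the diagonal block of $M$ on $E_j$. The coordinates are independent under $\pi$, so (2) gives
$$\mathbb E_\pi\|\psi-\bar\psi(\pi)\|_M^2\le\sum_j3r_j^2\operatorname{tr}M_{jj}\le\frac{CV^2}h,\qquad\operatorname{Var}_\pi s\le\sum_jr_j^4\le\frac{CV^4}h .$$
As $n\le h$, we obtain $\mathbb E_\pi\|\psi-z\|_M\le CV/\sqrt n$ and $\mathbb E_\pi|s-s_0|\le CV^2/\sqrt n$. Proposition 1 and the bound $\|\psi-z\|\le2\bar r$ now give
$$|g(\pi)-\Lambda_Q(\pi)|\le2\,\mathbb E_\pi|s-s_0|+CV\,\mathbb E_\pi\|\psi-z\|_M\le\frac{C_1V^2}{\sqrt n}.\qquad∎$$

### B.3 Proof of Theorem 1

**Number of nodes.** Since $\operatorname{err}(N)\ge N^{-1/2}$, we have $N_l\ge4^l$. Every completed phase therefore has $i\le\frac12\log_2T$, and there are $O(\log^2T)$ calls to Explore. Nodes are expanded only when $n_i\le h$. Before rounding, the $n_i$ form a geometric sequence of ratio $4$, so their sum over the expansions is at most $\frac43h+1+\frac12\log_2T$. By Lemma 2, at all times
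$$|L|\le4^h\,16^{\sum_in_i}\le16\cdot2^{8h}T^2.\tag{6}$$

**Invariant.** Let $x^*$ maximize $f$ on $\Gamma^p$, let $\delta_{x^*}$ be the point mass there, and let $\Delta(\pi)=f(x^*)-f(\pi)\in[0,2]$. We claim that at the start of phase $i$ some node $\Pi_i^*\in L$ satisfies
$$\delta_{x^*}\in\Pi_i^*,\qquad\Delta(\pi)\le16\varepsilon_i\quad\text{for all }\pi\in\Pi_i^*.$$
For $i=0$, take $\Pi_B$ for a cell containing $x^*$. In phase $i$, apply Proposition 3 to each completed call with $\Pi^*=\Pi_i^*$. The probability that some application fails is $O(\log^2T/T)$, which contributes $O(\log^2T)$ to the expected regret. Assume that none fails.

At level $l\le i$, every node of $A$ has $\mu(\pi_\Pi)\le f(x^*)+\varepsilon_l$, while $\mu(\pi_{\Pi_i^*})\ge f(x^*)-17\varepsilon_l$. So $\Pi_i^*$ is not pruned, and every surviving node has
$$\Delta(\pi_\Pi)\le36\varepsilon_l.\tag{7}$$

Suppose the nodes are then expanded, and let $Q$ be a slice for $g_{\Pi_i^*}$ that contains $\delta_{x^*}$. Proposition 3, Lemma 2 and the choice of $n_i$ give $|\Lambda_Q(\pi)-f(\pi)|\le2\varepsilon_i$ on $\Pi_i^*\cap Q$. Hence
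$$f(x^*)-2\varepsilon_i\le\Lambda_Q(\delta_{x^*})\le\max_{\Pi_i^*\cap Q}\Lambda_Q\le f(x^*)+2\varepsilon_i .$$
The corresponding child contains $\delta_{x^*}$, and all its elements have $\Delta\le8\varepsilon_i=16\varepsilon_{i+1}$. This proves the invariant.

**Regret.** The expected regret is at most $1$ plus the expected sum of $\Delta$ over the distributions from which the queries are drawn. A call at level $l$ uses only distributions with $\Delta\le72\varepsilon_l$. This follows from (7) for $l\ge1$ and is trivial for $l=0$.

Suppose the call makes $N\le\min\{N_l,T\}$ queries. If $N\ge2$, then $\varepsilon_l<\operatorname{err}(N-1)$ by minimality of $N_l$. Since $N\operatorname{err}(N)$ is increasing, in all cases $N\varepsilon_l\le1+T\operatorname{err}(T)$. The calls together contribute at most $C\log^2T\cdot T\operatorname{err}(T)$, which is the statistical term.

If step (c) is executed, then $n_i>h$, so $\varepsilon_i<C_1V_h^2/\sqrt h$. By (7), the remaining rounds contribute at most $36C_1TV_h^2/\sqrt h$. ∎

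### B.4 Proof of Theorem 2

Here "polynomial" means polynomial in $2^hTp/\theta$. By (6) there are polynomially many nodes. Each lies in dimension $p|\Gamma|$ and is cut out of some $\Pi_B$ by $O(h+\log T)$ linear inequalities. We represent the vectors $\phi_j(u)$ by the columns of the square root of the Gram matrix of $k_j$ on $\Gamma$.

**Evaluation and pruning.** For a product distribution $\pi$, the expectations $\mathbb E_\pi k(x_t,\cdot)$ and $\mathbb E_\pi[k(x_t,\cdot)k(x_{t'},\cdot)]$ are products of $p$ sums over $\Gamma$. They determine $\mu(\pi)$, $\mathbb E_\pi\sigma_t^2$ and the objective of (3).

**Expansion.** Problem (3) minimizes a convex quadratic over an ellipsoid in at most $T$ variables. Its solution is a sum of at most $T$ product tensors. By (5), each entry of $M$ is then a sum of at most $T^2$ products of $p$ inner products in the spaces $\mathcal H_j$. The same kind of expansion gives $G(z)$ and $\nabla G(z)$. The matrix $M$ has size at most $p|\Gamma|$, and each child requires one linear program.

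**Centroids.** The ellipsoid method maximizes the concave function $\Phi$ over a rational polytope in time polynomial in the description length and in the logarithm of the inverse accuracy (Grötschel et al., 1988). Here that logarithm is $O(\theta^{-1}\log(p|\Gamma|T))$.

**Finite precision.** We may replace $V_h$ by $\max\{V_h,1/T\}$, which adds $O(1)$ to the regret bound. Approximate the features by rational unit vectors. Replace $M$ by $M'/2$, where $M'\succeq M$ approximates $M+I/(2\dim E)$, has trace at most $2$, and has a rational eigendecomposition. Proposition 1 remains valid with a larger constant. Round the coefficients of the linear forms $\chi_i$, $s$ and $\Lambda_Q$ before using them to define slices and children. The nodes are then rational polytopes, and the slices still cover $\Pi_B$ exactly.

All other steps of the analysis involve only the values of $Z$, the widths, $f$, $\mu$, $\Lambda_Q$, the objectives being optimized and the sampling probabilities. No step divides by less than a fixed power of $\kappa$. Polynomially many bits thus make the errors in these values smaller than any fixed power of $\kappa$. Such errors are absorbed by enlarging $C_1$ and $C_2$. ∎

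### B.5 Proof of Theorem 3

The standard gap-preserving reduction from Max-3SAT to Max-Cut has linear size (Papadimitriou and Yannakakis, 1991). Replacing every edge by a path of length three makes the graph simple, and we can then add isolated vertices. So Gap-ETH implies the following statement.

> **(MC)** There are $\delta,\eta\in(0,1)$ such that no randomized algorithm running in time $O(2^{\delta n})$ finds, with probability $2/3$, a cut within $\eta n$ of the maximum in every simple graph with $n$ vertices and at most $n$ edges.

Let $A_1=\lceil5/\delta\rceil$, $A_2=\lceil4/\eta\rceil$ and $C_0=A_1A_2$. Take such a graph and add fewer than $A_1$ isolated vertices, so that $n=A_1h$. We embed it in the $h$-th problem. Put $m=A_2n=C_0h$ and $b^2=W_m/m$.

**Grouping coordinates.** There are disjoint sets $J_1,\dots,J_n\subseteq\{h+1,\dots,p\}$ with
$$\sum_{j\in J_v}b_j^2\ge b^2\quad\text{for every }v,\qquad\sum_v\sum_{j\in J_v}b_j^2\le\frac2{A_2}.\tag{8}$$
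If $b_m\ge b$, take the singletons $m-n+1,\dots,m$. Their weights are the $n$ smallest among $b_{h+1}^2,\dots,b_m^2$, so they sum to at most $nW_h/(m-h)\le2/A_2$. If $b_m<b$, group the indices $j>m$ greedily into sets of weight in $[b^2,2b^2)$. The first $n$ groups use weight at most $2nb^2=2W_m/A_2$, which is available and is at most $2/A_2$.

**The reward function.** Use local coordinates at $o=0$. For $j$ in a group we have $k_j\ge1/2$, and we define
$$\tau_j(u)=\langle\psi_j(u),\psi_j(1)\rangle=\frac{k_j(u,1)}{k_j(u,0)\,k_j(1,0)}-1 .$$
By monotonicity of $k_j$, this function is non-decreasing from $\tau_j(0)=0$ to
$$\tau_j(1)=\|\psi_j(1)\|^2=k_j(0,1)^{-2}-1\ge b_j^2 .$$
Set
$$z_v=\frac{2\sum_{j\in J_v}\psi_j(1)}{\sum_{j\in J_v}\tau_j(1)},\qquad\mathsf t_v(x)=\langle z_v,\psi(x)\rangle-1 .$$
Then $\|z_v\|\le2/b$. The function $\mathsf t_v$ depends only on the coordinates in $J_v$ and takes values in $[-1,1]$. It equals $-1$ when these coordinates are all $0$, and $1$ when they are all $1$. Define
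$$P(\mathsf t)=-\sum_{\text{edges }\{v,v'\}}\mathsf t_v\mathsf t_{v'},\qquad f(x)=\omega\,k(x,0)\,P(\mathsf t(x)),\qquad\omega=\frac{b^2}{9\sqrt n}.$$

The functions $k(\cdot,0)\langle z_v,\psi\rangle\langle z_{v'},\psi\rangle$ have norm at most $4/b^2$. For distinct edges they lie in orthogonal sums of the subspaces $\mathcal H_J$. The functions $k(\cdot,0)\langle z_v,\psi\rangle$ have norm at most $2/b$, and $k(\cdot,0)$ has norm one. Since $b\sqrt n\le1$,
$$\|f\|\le\omega\Big(\frac{4\sqrt n}{b^2}+\frac{4n}b+n\Big)\le1 .$$

**From regret to cuts.** On a sign vector, $P$ equals twice the size of the cut minus the number of edges. Since $P$ is multilinear, any point of $[-1,1]^n$ can be rounded, one coordinate at a time, to a sign vector without decreasing $P$. Let $P^*\in[0,n]$ be the maximum of $P$.

Encode an optimal cut by a point $x\in\{0,1\}^p$ whose coordinates outside the groups are zero. By (8), $k(x,0)\ge1-1/A_2$, so $\max f\ge\omega(P^*-n/A_2)$. On the other hand, $0\le k\le1$ implies $f(x)\le\omega\max\{P(\mathsf t(x)),0\}$ everywhere.

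Run the algorithm with observations in $\{-1,1\}$ of mean $f(x_t)$. This noise is $1$-sub-Gaussian. Round the zero vector and each $\mathsf t(x_t)$, and return the best sign vector found. Its value is at least
$$\max_t\frac{f(x_t)}\omega\ge P^*-\frac n{A_2}-\frac{R_T}{\omega T}.$$
If
$$\mathbb ER_T\le\eta\,\omega nT/8,\tag{9}$$
then Markov's inequality shows that the returned cut is within $\eta n/2$ of the maximum with probability at least $3/4$.

The simulation needs $O(Tp)$ kernel values, so it takes time $2^{4h}\mathrm{poly}(h)=O(2^{\delta n})$. Since $b^2\ge1/(Tm)=2^{-O(h)}$, working with $h^2$ bits changes the success probability and the value of $P$ by $o(1)$.

By (MC), inequality (9) must fail for some graph for infinitely many $h$. Finally, $\omega n=W_{C_0h}/(9A_2\sqrt{A_1h})$. The theorem follows with $c_0=\eta/(72A_2\sqrt{A_1})$. ∎

### B.6 Proofs of Equation (1) and the Corollaries

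We use the following consequence of the variational characterization of eigenvalues. If every $\phi_j(u)$ is within distance $\varepsilon$ of a fixed subspace of dimension $m$, then the eigenvalues of any $\Sigma_j(\pi_j)$ after the $m$-th sum to at most $\varepsilon^2$.

**Equation (1).** For the Gaussian kernel, $d_j(u,u')\le w_j|u-u'|$ and $w_j^2/2\le b_j^2\le w_j^2$. A feature map is
$$\phi_j(u)=\Big(e^{-w_j^2u^2/2}\,\frac{(w_ju)^i}{\sqrt{i!}}\Big)_{i\ge0}.$$
The coordinates $i\ge m$ have squared norm at most $w_j^{2m}/m!$, which therefore bounds eigenvalue number $m+1$. Since $w_j\le1$, we get $Z_j\le1+c_\theta w_j^{2\theta}$, and (1) follows.

**Corollary 1.** For each $j\le m$, halve side $j$ exactly $\lceil a\log_2(m/j)\rceil$ times. This uses at most $m+a\log_2(m^m/m!)\le(1+2a)m$ halvings. The squared widths then sum to at most $m^{1-2a}+\sum_{j>m}j^{-2a}$. Hence $V_h^2=O(h^{1-2a})$.

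For $\theta>\theta_0:=1/(2a)$, the constant $Z$ in (1) is bounded uniformly in $p$. The condition on $\gamma$ reads $\gamma(2a-\frac12)<(1-\theta_0)^2/2$, and it implies $\gamma<\theta_0(1-\theta_0)$. Choose $\theta>\theta_0$ for which both inequalities still hold. The statistical term of Theorem 1 is then
$$\widetilde O\big(T^{1-(1-\theta)^2/2}\big)=o\big(Th^{1/2-2a}\big),$$
and the computational term is $O(Th^{1/2-2a})$. These bounds hold for every $p$. By Theorem 2, the time is $2^{O(h)}$ when $T,p\le2^h$.

For an algorithm running in time $2^{C'h}$, reindex the family and apply Theorem 3 with $C'h$ in place of $h$. Since $p/h\to\infty$, we have $W_{C_0C'h}=\Theta(h^{1-2a})$. The hypotheses of that theorem hold for large $h$, because $\gamma(2a-1)<1$. This gives the matching lower bound. ∎

**Corollary 2.** Here $V_h\le V_0=1$. Take $\theta=1-1/\log p$. Then $\sum_j\ell_j^{-2\theta}=e$ and $Z=O(1)$. The statistical term is at most $T\,\mathrm{poly}(h)\exp(-\Omega(h^{1/3}))$, and the computational term is $O(T/\sqrt h)$. For every fixed $C'$ and all large $h$, we have $1/4\le W_{C_0C'h}\le W_{C'h}\le1$. Theorem 3 gives the matching lower bound. ∎

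**Corollary 3.** For $\nu>1$, Assumption 1 holds with $\alpha=1$ and all $w_j$ equal to a constant $w$. The features of $m$ equally spaced points span a subspace within $w/m$ of every $\phi_j(u)$. So eigenvalue number $2m$ is at most $w^2/m^3$, and Assumption 2 holds with $\theta=2/5$. Proposition 2 gives the first claim.

We have $V_h^2\le pw^24^{-\lfloor h/p\rfloor}$. If $\gamma$ exceeds a constant, Theorem 2 allows $h=\Theta(\gamma\log T)$ within time $O(T^\gamma)$, with an absolute implied constant. Theorem 1 then gives regret $\widetilde O(T^{9/10})+O(T^{1-\Omega(\gamma/p)})$. This is the second claim, with $c_\nu$ small enough.

For the third claim, pad a graph as in (MC) to $n=pm$ vertices, labelled $(j,i)$ with $j\le p$ and $i\le m$. Let $\bar\nu=\lceil\nu+1/2\rceil$ and $\varphi(u)=(4u(1-u))_+^{\bar\nu+1}$. Writing $z_i$ for the $i$-th binary digit of the integer $z$, set
$$\mathsf t_{j,i}(x)=\sum_{z=0}^{2^m-1}(-1)^{z_i}\,\varphi(2^mx_j-z).$$
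These functions take values in $[-1,1]$, and together they attain every sign vector.

The Matérn space is the Sobolev space of order $\nu+1/2$ (Wendland, 2005, Chapter 10), so its norm on $[0,1]$ is at most a constant times the $C^{\bar\nu}$ norm. Each edge term of $P(\mathsf t(x))$ is a product of functions of single coordinates. It therefore has norm at most $A_p4^{\bar\nu m}$, for an integer $A_p$ depending only on $p$ and $\nu$. With $\omega=(nA_p4^{\bar\nu m})^{-1}$, the function $f=\omega P(\mathsf t(\cdot))$ has $\|f\|\le1$ and $\max f=\omega P^*$.

This function can be evaluated exactly at rational points. A noiseless run can thus be simulated, and its queries rounded to cuts, in time $T^{O(\gamma)}\mathrm{poly}(n)$. Take $T=2^{\lfloor c'n/\gamma\rfloor}$ with $c'$ small enough that this time is $O(2^{\delta n})$. As in Appendix B.5, inequality (9) must fail for infinitely many $m$. For those $m$, some such $f$ has
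$$\mathbb ER_T\ge\frac{\eta\,T}{8A_p4^{\bar\nu m}}=\Omega\big(T^{1-2\bar\nu\gamma/(c'p)}\big).\qquad∎$$
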